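\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\newcommand{\ind}{\mathbf 1}

\begin{document}
\title[The value of a small amount of fuel]{An integral test for the value of a small amount of fuel in regular control problems with exit time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the gain from an amount $y$ of fuel, consumed with bounded intensity, in an exit time stochastic control problem. Rokhlin and Mironenko proved that it is $O(y)$ under a uniform bound involving the derivatives of the classical solution of the problem without fuel. We drop this bound. If the control acts through a drift in the range of the diffusion matrix, with data that are Lipschitz at zero intensity, then the gain divided by $y$ is square integrable near zero. For the expected discounted exit time of a Wiener process with controlled drift from a bounded domain of dimension $d\ge2$, we describe all possible lower bounds for the gain by an exact integral test, which takes a different form in the plane. In particular, the best general H\"older exponent at zero fuel is $1/2$. If the diffusion coefficient is controlled and $d\ge3$, the gain can tend to zero arbitrarily slowly. The examples are uniformly elliptic, and their boundaries are smooth except at one point.
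\end{abstract}

\maketitle

\section{Introduction}

Suppose that a diffusion process has to be kept inside a domain, and that very little fuel is available for this purpose. One expects the advantage over having no fuel at all to be proportional to the available amount. We show that it can be much larger, and determine how large.

Finite fuel problems go back to \cite{BC,BSW}, and most of their theory concerns singular controls. In that setting, general results on the continuity of the value function can be found in \cite{MS}. For exit time problems with bounded controls and no fuel constraint, Lipschitz continuity was obtained in \cite{LM} in the presence of a global barrier. Continuity under weaker conditions on a $C^2$ boundary was obtained in \cite{BSY}.

Rokhlin and Mironenko \cite{RM} combined an exit time, a fuel constraint and a bounded intensity of consumption. Under three assumptions, recalled in Section \ref{sec:2}, they identified the value function with the unique continuous viscosity solution of a Dirichlet problem. Their treatment of the boundary where the fuel runs out rests on the estimate \eqref{eq:linear} below, which is linear in the amount of fuel. This estimate is the purpose of their third assumption. We ask what can replace it when only the first two are kept. We know of no earlier bounds, upper or lower, in that situation.

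Here is the model of \cite{RM}. Let $W$ be a standard multidimensional Wiener process with augmented natural filtration $(\mathscr F_t)$. The state $X\in\mathbb R^d$ satisfies
\begin{equation}\label{eq:sde}
dX_t=b(X_t,\alpha_t)\,dt+\sigma(X_t,\alpha_t)\,dW_t,\qquad X_0=x,
\end{equation}
where $b,\sigma$ are continuous, and Lipschitz in the state uniformly in the control. A strategy $\alpha$ is a progressively measurable process with values in a compact interval $A\ni0$. We choose the unit of fuel so that $A\subset[-1,1]$, and write $\alpha\in\mathcal A(y)$ if $\int_0^\infty|\alpha_t|\,dt\le y$. Let $\theta$ be the exit time of $X$ from an open set $G$. For $\beta>0$ and a bounded continuous $f$ put
$$J(x,\alpha)=\E\int_0^\theta e^{-\beta t}f(X_t,\alpha_t)\,dt,\qquad v(x,y)=\sup_{\alpha\in\mathcal A(y)}J(x,\alpha).$$
We call $\Gamma(x,y)=v(x,y)-v(x,0)$ the \emph{gain}. It is nonnegative and nondecreasing in $y$. Lemma 2 of \cite{RM} gives
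\begin{equation}\label{eq:linear}
\Gamma(x,y)\le Cy.
\end{equation}

Our main result concerns the simplest multidimensional version of the correction problem of \cite[Section 3]{RM}:
\begin{equation}\label{eq:model}
dX_t=\alpha_te_1\,dt+dW_t,\qquad A=[-1,1],\qquad f=1,\qquad d\ge2,
\end{equation}
where $e_1,\dots,e_d$ is the standard basis. For a nondecreasing $g:(0,1]\to[0,\infty)$ put
\begin{equation}\label{eq:test}
I_2(g)=\int_0^1\sup_{0<s\le y}\frac{g(s)^2}{s}\,\frac{dy}{y},\qquad
I_d(g)=\int_0^1\frac{g(y)^2}{y^2}\,dy\quad(d\ge3).
\end{equation}
We prove that the inequality $\Gamma(x,y)\ge g(y)$ holds for all small $y$, at some point of some bounded domain satisfying the first two assumptions of \cite{RM}, \emph{if and only if} $I_d(g)<\infty$. For example, the gain can stay above $\sqrt y\,(\log(1/y))^{-\kappa}$ exactly when $\kappa>1/2$.

Section \ref{sec:2} contains an upper bound for a class of possibly degenerate diffusions with controlled drift (Theorem \ref{th:1}). In Section \ref{sec:3} we prove the integral test (Theorem \ref{th:2}). In Section \ref{sec:4} we show that for $d\ge3$ no general rate exists when the diffusion coefficient is controlled (Theorem \ref{th:3}).

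The examples use three classical devices of potential theory: Cantor sets of positive capacity \cite{Oh,Ca}, the ``crushed ice'' regime of $N$ holes with capacities of order $1/N$ \cite{RT}, and champagne domains \cite{Ak,HN}. The main step is to show that fuel proportional to the \emph{volume} of a generation of the Cantor set yields a gain at least proportional to the \emph{side} of its cubes (Lemma \ref{lem:drift}).

\section{An upper bound for the gain}\label{sec:2}

Put $\mathcal L^a\varphi=b(x,a)\cdot\varphi_x+\frac12\operatorname{Tr}(\sigma\sigma^T(x,a)\varphi_{xx})$. The first three assumptions below are those of \cite{RM}.

\begin{assumption}\label{as:1}
The problem
$$\beta\psi-f(x,0)-\mathcal L^0\psi=0\ \text{ in }G,\qquad\psi=0\ \text{ on }\partial G$$
has a bounded solution $\psi\in C(\overline G)\cap C^2(G)$.
\end{assumption}

\begin{assumption}\label{as:2}
For the infinite fuel equation
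\begin{equation}\label{eq:hjb}
\beta u-\sup_{a\in A}\{f(x,a)+\mathcal L^au\}=0\quad\text{in }G
\end{equation}
with the generalized zero boundary condition, every bounded upper semicontinuous viscosity subsolution is dominated on $\overline G$ by every bounded lower semicontinuous viscosity supersolution.
\end{assumption}

The generalized condition requires a subsolution (resp., supersolution) to satisfy its differential inequality also at those boundary points where it is positive (resp., negative). Put
$$q(x,a)=f(x,a)-f(x,0)+\mathcal L^a\psi(x)-\mathcal L^0\psi(x).$$

\begin{assumption}\label{as:3}
There is a constant $L$ such that $|q(x,a)|\le L|a|$ on $G\times A$.
\end{assumption}

\begin{lemma}\label{lem:ito}
Under Assumption \ref{as:1}, for every $x\in G$ and every strategy $\alpha$,
$$J(x,\alpha)-\psi(x)\le\E\int_0^\theta e^{-\beta t}q^+(X_t,\alpha_t)\,dt,$$
with equality if $q(X_t,\alpha_t)\ge0$ for $t<\theta$. In particular, $\psi=v(\cdot,0)$.
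\end{lemma}

\begin{proof}
Exhaust $G$ by an increasing sequence of open sets $G_n\Subset G$. Let $\theta_n$ be the minimum of $n$ and the exit time from $G_n$. By It\^o's formula,
\begin{multline*}
\E\Bigl(\int_0^{\theta_n}e^{-\beta t}f(X_t,\alpha_t)\,dt+e^{-\beta\theta_n}\psi(X_{\theta_n})\Bigr)-\psi(x)\\
=\E\int_0^{\theta_n}e^{-\beta t}q(X_t,\alpha_t)\,dt.
\end{multline*}
We have $\theta_n\uparrow\theta$, and $e^{-\beta\theta_n}\psi(X_{\theta_n})\to0$ boundedly. Both assertions follow by passing to the limit.
\end{proof}

Thus Assumptions \ref{as:1} and \ref{as:3} imply \eqref{eq:linear}. We replace Assumption \ref{as:3} by a condition that involves neither $\psi$ nor $G$.

\begin{assumption}\label{as:4}
The matrix $\sigma$ does not depend on $a$, and there are a Borel function $\gamma$ and a constant $L$ such that
\begin{gather*}
b(x,a)=b(x,0)+\sigma(x)\gamma(x,a),\\
|\gamma(x,a)|\le L|a|,\qquad|f(x,a)-f(x,0)|\le L|a|.
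\end{gather*}
\end{assumption}

\begin{theorem}\label{th:1}
Under Assumptions \ref{as:1} and \ref{as:4}, for every $x\in G$,
$$\Bigl(\int_0^1\frac{\Gamma(x,y)^2}{y^2}\,dy\Bigr)^{1/2}\le L\Bigl(1+\frac{4e^{L^2/2}\|f\|_\infty}{\beta}\Bigr).$$
In particular, $\Gamma(x,y)=o(\sqrt y)$ as $y\to0$.
\end{theorem}

\begin{proof}
Consider the following functionals of the path $X$:
$$H_t=e^{-\beta t}|\sigma^T\psi_x|(X_t)\ind_{\{t<\theta\}},\qquad\Xi(y)=\int_0^yH^*(s)\,ds,$$
where $H^*$ is the nonincreasing rearrangement of $t\mapsto H_t$. Let $\E^0$ be the expectation for the uncontrolled process. For this process the martingale
$$\int_0^{t\wedge\theta_n}e^{-\beta s}f(X_s,0)\,ds+e^{-\beta(t\wedge\theta_n)}\psi(X_{t\wedge\theta_n})-\psi(x)$$
is bounded by $2\|f\|_\infty/\beta$ and has quadratic variation $\int_0^{t\wedge\theta_n}H_s^2\,ds$. By Hardy's inequality,
\begin{equation}\label{eq:hardy}
\int_0^\infty\frac{\E^0\,\Xi(y)^2}{y^2}\,dy\le4\,\E^0\int_0^\infty H_t^2\,dt\le\frac{16\|f\|_\infty^2}{\beta^2}.
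\end{equation}

Let $\alpha\in\mathcal A(y)$. Since $|\alpha|\le1$, we have $\int_0^\infty|\alpha_t|H_t\,dt\le\Xi(y)$. Lemma \ref{lem:ito} then gives
$$J(x,\alpha)-\psi(x)\le Ly+L\,\E\,\Xi(y).$$
The process $\gamma_t=\gamma(X_t,\alpha_t)$ satisfies $\int_0^\infty|\gamma_t|^2dt\le L^2y$. Hence
$$Z=\exp\Bigl(-\int_0^\infty\gamma_t\cdot dW_t-\frac12\int_0^\infty|\gamma_t|^2dt\Bigr)$$
is a probability density and $\E Z^{-1}\le e^{L^2y}$. By Girsanov's theorem and uniqueness in law, $X$ has the uncontrolled law under the measure with density $Z$. Therefore
$$\E\,\Xi(y)\le(\E Z^{-1})^{1/2}\bigl(\E Z\,\Xi(y)^2\bigr)^{1/2}\le e^{L^2y/2}\bigl(\E^0\,\Xi(y)^2\bigr)^{1/2}.$$
The right-hand side does not depend on $\alpha$, so the first assertion follows from \eqref{eq:hardy}. The second follows from
$\Gamma(x,y)^2/(2y)\le\int_y^{2y}\Gamma(x,s)^2s^{-2}ds$.
\end{proof}

\section{Optimal correction of a Wiener process}\label{sec:3}

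In this section we consider the problem \eqref{eq:model}. Here $q(x,a)=a\psi_{x_1}(x)$, and
\begin{equation}\label{eq:psi}
0\le\psi\le1/\beta,\qquad-2\le\Delta\psi=2(\beta\psi-1)\le0\quad\text{in }G.
\end{equation}
We extend $\psi$ by zero outside $G$.

Let $B_r(z)$ be the open ball with center $z$ and radius $r$. By a \emph{perforated ball} we mean $B_1(0)$ with a sequence of pairwise disjoint closed balls removed, where these balls lie in $B_1(0)$ and every neighborhood of $e_1$ contains all but finitely many of them. Such a set is open and connected. Its boundary is smooth except at $e_1$, and it has an exterior tangent ball at every boundary point, including $e_1$.

\begin{theorem}\label{th:2}
Consider the problem \eqref{eq:model} with $d\ge2$ and $\beta>0$.
\begin{itemize}
\item[(i)] If $G$ is bounded and satisfies Assumption \ref{as:1}, then $I_d(\Gamma(x,\cdot))<\infty$ for every $x\in G$.
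\item[(ii)] If $g:(0,1]\to(0,\infty)$ is nondecreasing and $I_d(g)<\infty$, then there is a perforated ball $G$, satisfying Assumptions \ref{as:1} and \ref{as:2}, such that
$$\lim_{y\to0}\frac{\Gamma(x,y)}{g(y)}=\infty\quad\text{for every }x\in G.$$
\end{itemize}
\end{theorem}

Both parts use bounds on the occupation measure of a Wiener process with bounded drift. Let $\omega_d$ be the area of the unit sphere, and put
$$\Phi_R^\pm(t)=\frac2{\omega_d}\int_t^Rs^{1-d}e^{\pm2s}\,ds,\qquad t>0.$$
For $z\in\mathbb R^d$ we write $\Phi_R^\pm(z)=\Phi_R^\pm(|z|)$. These kernels correspond to the extremal radial drifts; see \cite{QZ} for a parabolic version of this idea.

\begin{lemma}\label{lem:occ}
Let $X_t=x+\int_0^tb_s\,ds+W_t$, where $b$ is progressively measurable and $|b|\le1$. Let $\tau$ be its exit time from an open set $O\ni x$ of diameter at most $R$. For a bounded Borel function $F\ge0$ vanishing outside $O$, and any $R'>0$,
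\begin{align}
\E\Bigl(\int_s^\tau F(X_t)\,dt\Bigm|\mathscr F_s\Bigr)&\le(\Phi_R^+*F)(X_s)\quad\text{on }\{s<\tau\},\label{eq:occ+}\\
\E\int_0^\tau F(X_t)\,dt&\ge(\Phi_{R'}^-*F)(x)-\E(\Phi_{R'}^-*F)(X_\tau).\label{eq:occ-}
\end{align}
If $\overline B_\rho(z)\subset O$ and $|x-z|>\rho$, then
\begin{equation}\label{eq:hit}
\mathsf P(X\text{ hits }\overline B_\rho(z)\text{ before }\tau)\le\Phi_R^+(x-z)/\Phi_R^+(\rho).
\end{equation}
\end{lemma}

\begin{proof}
A direct calculation gives $\frac12\Delta\Phi_R^\pm\pm|\nabla\Phi_R^\pm|=-\delta_0$ in the sense of distributions. So, for $0\le F\in C_c^\infty(O)$, the functions $u=\Phi_R^+*F$ and $w=\Phi_{R'}^-*F$ satisfy
$$\tfrac12\Delta u+|\nabla u|\le-F\le\tfrac12\Delta w-|\nabla w|.$$
As $u\ge0$ on $\overline O$, It\^o's formula gives \eqref{eq:occ+} for such $F$. After integration over an event from $\mathscr F_s$, this is an inequality between two measures on $O$, so it extends to Borel $F$. Taking $F=\ind_O$, we get $\E\tau<\infty$. The same argument applied to $w$ gives \eqref{eq:occ-}. Finally, $\Phi_R^+(X_t-z)$, stopped on leaving $O\setminus\overline B_\rho(z)$, is a nonnegative supermartingale. This gives \eqref{eq:hit}.
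\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}\,(i)]
For $d\ge3$ apply Theorem \ref{th:1}. Let $d=2$. In this proof the constants may depend on $G$, $\beta$ and $x$.

The continuous function $\psi(z)+|z|^2/2$ is subharmonic in $G$ by \eqref{eq:psi}. It also has the sub-mean value property at points outside $G$, since $\psi\ge0$ vanishes there. Thus it is subharmonic in the plane. Take an open disc $B\supset\overline G$. Then $\Delta\psi=\nu-2\ind_B$, where $\nu$ is a finite nonnegative measure on $B$. As $\psi$ has compact support,
$$\psi=\frac1{2\pi}\log|\cdot|*(\nu-2\ind_B)\quad\text{a.e.}$$
It follows that
\begin{equation}\label{eq:grad}
|\psi_x(z)|\le C+\int\frac{\nu(dw)}{|z-w|}\quad\text{for a.e. }z\in G.
\end{equation}
It also follows that $\int\log^+(1/|z-w|)\,\nu(dw)\le C$ for almost all $z\in B$, and then for all $z\in B$ by Fatou's lemma.

Put $\nu_n=(\sum_Q\nu(Q)^2)^{1/2}$, where $Q$ runs over the half-open dyadic squares of side $2^{-n}$. Two points $z,w$ lie in a common square for at most $C(1+\log^+(1/|z-w|))$ values of $n\ge0$. Hence
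\begin{equation}\label{eq:energy}
\sum_{n\ge0}\nu_n^2<\infty.
\end{equation}

Fix a disc $B_\delta(x)\Subset G$. Let $s\le4^{-n}$ and $\alpha\in\mathcal A(s)$, and define a measure on $G\setminus B_\delta(x)$ by
$$\eta(E)=\E\int_0^\theta|\alpha_t|\ind_E(X_t)\,dt.$$
Its mass is at most $s$. By \eqref{eq:occ+}, it has a density bounded independently of $\alpha$. Lemma \ref{lem:ito} and \eqref{eq:grad} give
$$J(x,\alpha)-\psi(x)\le Cs+\iint\frac{\eta(dz)\,\nu(dw)}{|z-w|}.$$

For every Borel set $E$ we have $\int_E|z-w|^{-1}\eta(dz)\le C\eta(E)^{1/2}$, as one sees by splitting the integral at the radius $\eta(E)^{1/2}$. So the pairs with $|z-w|<2^{-n}$ contribute at most
$$C\sum_Q\nu(Q)\,\eta(3Q)^{1/2}\le C\nu_n\sqrt s,$$
where $3Q$ is the concentric square of triple side. For $0\le j<n$, the pairs with $2^{-j-1}\le|z-w|<2^{-j}$ contribute at most $C2^j\nu_js\le C2^{j-n}\nu_j\sqrt s$. The remaining pairs contribute at most $Cs$. Thus
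$$\sup_{s\le4^{-n}}\frac{\Gamma(x,s)}{\sqrt s}\le C\Bigl(2^{-n}+\sum_{j=0}^n2^{j-n}\nu_j\Bigr).$$
By \eqref{eq:energy} and Young's inequality, the right-hand side is square summable in $n$. This proves that $I_2(\Gamma(x,\cdot))<\infty$.
\end{proof}

We turn to the examples. The following standard barrier argument will also serve in Section \ref{sec:4}.

\begin{lemma}\label{lem:as}
Let $f=1$, let $b,\sigma$ be independent of $x$, and let $\sigma\sigma^T(a)$ be positive definite for all $a\in A$. Then every perforated ball satisfies Assumptions \ref{as:1} and \ref{as:2}.
\end{lemma}

\begin{proof}
On a bounded domain with an exterior tangent ball at every boundary point, the Dirichlet problem for $\mathcal L^0-\beta$ has a solution in $C(\overline G)\cap C^2(G)$ \cite[Theorem 6.13]{GT}. This is Assumption \ref{as:1}.

Let $u$ be a subsolution as in Assumption \ref{as:2}, and suppose that $u(z_0)>0$ for some $z_0\in\partial G$. Take an exterior ball $B_r(p)$ tangent at $z_0$, and put
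$$\delta(z)=|z-p|-r,\qquad\varphi=2\|u\|_\infty(1-e^{-\lambda\delta}),\qquad\lambda>0.$$
At a maximum point $z$ of $u-\varphi$ on $\overline G$ we have $u(z)>\varphi(z)\ge0$. So the subsolution inequality holds at $z$, and $e^{-\lambda\delta(z)}\ge1/2$. But then
$$\mathcal L^a\varphi(z)=2\|u\|_\infty e^{-\lambda\delta(z)}\bigl(\lambda\mathcal L^a\delta-\tfrac12\lambda^2|\sigma^T\delta_x|^2\bigr)(z)\to-\infty$$
as $\lambda\to\infty$, uniformly in $a$. This is a contradiction, so $u\le0$ on $\partial G$. Symmetrically, every supersolution is nonnegative on $\partial G$.

Equation \eqref{eq:hjb} is independent of $x$, and $\beta>0$. For such an equation on a bounded domain, a subsolution and a supersolution that are ordered on the boundary are ordered everywhere \cite[Theorem 3.3]{CIL}.
\end{proof}

We now construct a finite cluster of holes in a given ball $D=B_{5r}(p)$. Put
$$S=\partial B_{2r}(p),\qquad\Phi^+=\Phi_{10r}^+,\qquad\Phi^-=\Phi_{4r}^-.$$
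Note that $\Phi^+\ge\max\{\Phi^-,0\}$ on $(0,10r]$. Let $1=\ell_0>\ell_1>\dots>\ell_n$ be integer powers of $2$ with
\begin{equation}\label{eq:sum}
\sum_{k=0}^n2^{dk}\ell_k^2\le2^{d+1}.
\end{equation}
\emph{In Lemmas \ref{lem:pot}--\ref{lem:vol} all constants depend only on $d$, $\beta$ and $r$.} In particular, they do not depend on $n$ or on the $\ell_k$.

Put $h_k=\ell_kr/\sqrt d$, and let $E_0\subset B_r(p)$ be the closed cube of side $h_0$ centered at $p$. To obtain $E_k$, divide each cube of $E_{k-1}$ into cubes of side $2h_k$, and retain from each of these the concentric closed cube of side $h_k$. Then $E_k$ has volume $2^{-dk}h_0^d$ and consists of $N_k=2^{-dk}\ell_k^{-d}$ cubes $Q$. The doubled cubes $2Q$ tile $E_{k-1}$.

Let $\mu_k$ be the uniform probability measure on $E_k$. Write $N=N_n$ and $h=h_n$, and let $z_1,\dots,z_N$ be the centers of the cubes of $E_n$. The next lemma is the usual potential estimate for Cantor sets; cf.\ \cite{Oh,Ca}.

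\begin{lemma}\label{lem:pot}
There is $C_1$ such that for $z\in\overline D$ and $0\le k\le n$,
\begin{gather}
\int\Phi^+(z-w)\,\mu_k(dw)\le C_1,\label{eq:pot1}\\
\frac1N\sum_{i=1}^N\Phi^+\Bigl(\max\Bigl\{\frac{|z-z_i|}2,\frac h4\Bigr\}\Bigr)\le C_1.\label{eq:pot2}
\end{gather}
\end{lemma}

\begin{proof}
If $1\le j\le k$ and $h_j\le t\le h_{j-1}$, then $B_t(z)$ meets at most $C(t/h_j)^d$ cubes of $E_j$. Each has $\mu_k$-measure $1/N_j$, so $\mu_k(B_t(z))\le C2^{dj}t^d$. For $t\le h_k$ we have $\mu_k(B_t(z))\le C2^{dk}t^d$. With $\kappa=2+2\sqrt d$ we get
\begin{equation}\label{eq:wiener}
\int_0^{10\kappa r}\mu_k(B_t(z))\,t^{1-d}\,dt\le C+C\sum_{j=0}^k2^{dj}\ell_j^2\le C.
\end{equation}
By Fubini's theorem this implies \eqref{eq:pot1}.

If $\max\{|z-z_i|/2,h/4\}<t$, then the cube with center $z_i$ lies in $B_{\kappa t}(z)$. So the proportion of such indices $i$ is at most $\mu_n(B_{\kappa t}(z))$, and \eqref{eq:pot2} follows from \eqref{eq:wiener} in the same way.
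\end{proof}

Define $c_0$, $M$ and $\rho$ by
$$c_0=\Phi^-(3r)>0,\qquad M=2C_1\Phi^+(r)/c_0\ge2C_1,\qquad\Phi^+(\rho)=MN.$$
Taking $z=z_1$ in \eqref{eq:pot2}, we get $\Phi^+(h/4)\le C_1N$. Hence $\rho<h/4$. The \emph{cluster} is the set
$$K=\bigcup_{i=1}^NK_i,\qquad K_i=\overline B_\rho(z_i).$$

In Lemmas \ref{lem:shell}--\ref{lem:vol}, $G$ is any bounded open set that satisfies Assumption \ref{as:1} and $G\cap D=D\setminus K$. For $x\in G\setminus\overline B_{2r}(p)$ put
\begin{equation}\label{eq:u}
u(x)=\E\bigl(e^{-\beta\zeta}\ind_{\{\zeta<\theta\}}\bigr),
\end{equation}
where $\zeta$ is the hitting time of $S$, and both $\zeta$ and $\theta$ refer to the uncontrolled process $x+W$.

\begin{lemma}\label{lem:shell}
There is $c_1>0$ such that for all $i$ and $\rho\le|z-z_i|\le h/2$,
$$\psi(z)\ge c_1\int_\rho^{|z-z_i|}t^{1-d}\,dt\Big/\int_\rho^{h/2}t^{1-d}\,dt.$$
\end{lemma}

\begin{proof}
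Let $|z-z_i|=h/2$. Then $|z-z_j|\ge h/2$ for all $j$. By \eqref{eq:hit} and \eqref{eq:pot2}, the process $z+W$ hits $K$ before leaving $D$ with probability at most $C_1/M\le1/2$.

Choose $t_0>0$ with $\mathsf P(\max_{t\le t_0}|W_t|\ge4r)\le1/4$. Then $\mathsf P(\theta\ge t_0)\ge1/4$, and so $\psi(z)\ge c_1:=(1-e^{-\beta t_0})/(4\beta)$. Since $\psi$ is superharmonic in $G$, the assertion follows from the minimum principle in the shell.
\end{proof}

\begin{lemma}\label{lem:drift}
There are $c_2,T>0$ and $k_0\ge1$ such that
$$\Gamma(x,T2^{-dk})\ge c_2\,\ell_k\,u(x),\qquad k_0\le k\le n,\quad x\in G\setminus\overline B_{2r}(p).$$
\end{lemma}

\begin{proof}
The fuel will be spent in $V=E_{k-1}\setminus E_k$. The closure of $V$ lies in $G$, so the function $F=|\psi_{x_1}|\ind_V$ is bounded.

(i) We first show that
\begin{equation}\label{eq:F}
\|F\|_1\ge c\,\ell_k\quad\text{for }k\ge k_0.
\end{equation}
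By boundary regularity, $\psi$ is smooth up to the spheres $\partial K_i$. In the sense of distributions in $D$,
$$\Delta\psi=\nu+2(\beta\psi-1)\ind_G,$$
where $\nu$ is the measure on these spheres whose density is the radial derivative of $\psi$. By Lemma \ref{lem:shell}, $\nu(K_i)\ge2c_1/\Phi^+(\rho)$. Hence $\nu(K)\ge2c_1/M$.

Fix $\chi\in C_c^\infty((-1,1)^d)$ equal to $1$ on $[-1/2,1/2]^d$. For a cube $Q$ of $E_k$ with center $z_Q$ put
$$\varphi(z)=\bigl((z-z_Q)\cdot e_1\bigr)\,\chi\bigl((z-z_Q)/h_k\bigr).$$
On $Q$ we have $\varphi_{x_1}=1$ and $\Delta\varphi=0$. Everywhere $|\varphi_{x_1}|\le C$ and $|\Delta\varphi|\le C/h_k$. Since $K\cap2Q\subset Q$, testing $\Delta\psi$ against $\varphi_{x_1}$ gives
\begin{align*}
\nu(Q)&=-\int\psi_{x_1}\Delta\varphi\,dz-2\int_G(\beta\psi-1)\varphi_{x_1}\,dz\\
&\le\frac C{h_k}\int_{2Q\setminus Q}|\psi_{x_1}|\,dz+Ch_k^d.
\end{align*}
Summing over $Q$, we get $2c_1/M\le C\|F\|_1/h_k+C2^{-dk}$. This proves \eqref{eq:F} for a suitable $k_0$.

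(ii) Put $a(z)=\ind_V(z)\operatorname{sign}\psi_{x_1}(z)$. An equation with bounded Borel drift and unit diffusion matrix has a pathwise unique strong solution \cite{Ve}. So
\begin{equation}\label{eq:feedback}
dX_t=a(X_t)e_1\,dt+dW_t
\end{equation}
defines an adapted strong Markov process. Start it at $x\in S$, and let $\tau$ be its exit time from $O=D\setminus K$.

For $z\in E_0$ we have $r\le|x-z|\le3r$ and $\operatorname{dist}(z,\partial D)\ge4r$. Hence $(\Phi^-*F)(x)\ge c_0\|F\|_1$, and $\Phi^-*F\le0$ on $\partial D$. If $z\in V$ and $w\in K_i$, then $|z-z_i|\ge h/2$, and so $|z-w|\ge|z-z_i|/2$. Moreover, $\mathsf P(X_\tau\in K_i)\le\Phi^+(r)/(MN)$ by \eqref{eq:hit} applied in $D$. Now \eqref{eq:occ-} and \eqref{eq:pot2} give
\begin{align}
\E\int_0^\tau F(X_t)\,dt&\ge c_0\|F\|_1-\frac{\Phi^+(r)}{MN}\sum_{i=1}^N\int\Phi^+\Bigl(\frac{|z-z_i|}2\Bigr)F(z)\,dz\notag\\
&\ge\frac{c_0}2\|F\|_1.\label{eq:first}
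\end{align}

(iii) The fuel constraint must hold on every path, so this feedback has to be switched off in time. We track both time and fuel with one clock:
$$\Lambda_t=\int_0^t\lambda(X_s)\,ds,\qquad\lambda=\ind_O+2^{dk}\ind_V.$$
Since $2^{dk}\ind_V\,dz\le C\mu_{k-1}$, it follows from \eqref{eq:pot1} that $\Phi^+*\lambda\le C$ on $\overline D$. Using \eqref{eq:occ+} twice, we obtain
\begin{align*}
\E\int_0^\tau\Lambda_tF(X_t)\,dt&=\E\int_0^\tau\lambda(X_s)\int_s^\tau F(X_t)\,dt\,ds\\
&\le\iint\Phi^+(x-w)\lambda(w)\Phi^+(w-z)F(z)\,dw\,dz.
\end{align*}
Here $|x-z|\ge r$, so one of the two kernels is at most $\Phi^+(r/2)$. The double integral is therefore at most $C_2\|F\|_1$ for some $C_2$. Put $T=4C_2/c_0$. By \eqref{eq:first} and the inequality $\ind_{\{\Lambda_t<T\}}\ge1-\Lambda_t/T$,
$$\E\int_0^\tau\ind_{\{\Lambda_t<T\}}F(X_t)\,dt\ge\frac{c_0}4\|F\|_1.$$

The strategy $\alpha_t=a(X_t)\ind_{\{t<\tau,\ \Lambda_t<T\}}$ belongs to $\mathcal A(T2^{-dk})$ and vanishes after time $T$. Until it is switched off, its state process coincides with $X$, and $q(X_t,\alpha_t)=F(X_t)$. By Lemma \ref{lem:ito} and \eqref{eq:F},
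$$J(x,\alpha)-\psi(x)\ge\tfrac14c_0e^{-\beta T}\|F\|_1\ge c_2\ell_k,\qquad x\in S.$$

Finally, let $x\in G\setminus\overline B_{2r}(p)$. The solution of \eqref{eq:feedback} equals $x+W$ up to $\zeta$. Use no fuel before $\zeta$, and on $\{\zeta<\theta\}$ start the above strategy at that moment. Lemma \ref{lem:ito} and the strong Markov property complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}\,(ii)]
We first choose the scales. For a sequence $w=(w_k)_{k\ge0}$ let $\|w\|^2=\sum_k2^{(d-2)k}w_k^2$. Put
$$g_k=\sup_{i\ge k}2^ig(2^{-di}).$$
This nonincreasing sequence has finite norm. Indeed, for $d=2$ we have $g_k^2\le\sup_{s\le4^{-k}}g(s)^2/s$, so $\sum_{k\ge1}g_k^2\le I_2(g)/\log4$. For $d\ge3$,
$$\sum_k2^{(d-2)k}\sum_{i\ge k}4^ig(2^{-di})^2\le2\sum_i2^{di}g(2^{-di})^2\le C\bigl(g(1)^2+I_d(g)\bigr).$$
In particular, $g_k\to0$.

For $j\ge1$ put $w_k^j=\min\{4^jg_{(k-j)^+},\varepsilon_j\}$. By dominated convergence we can choose $\varepsilon_j>0$ so that $\|w^j\|\le2^{-j}$. Then $w=\sum_jw^j$ is positive and nonincreasing, and $\|w\|\le1$.

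Let $\ell_0=1$, and for $k\ge1$ let $\ell_k$ be the least integer power of $2$ with $\ell_k\ge2^{-k}w_k$. Then $\ell_{k+1}\le\ell_k/2$ and $\sum_k2^{dk}\ell_k^2\le5$, so \eqref{eq:sum} holds for every $n$. For fixed $j$ and all large $k$,
$$\ell_k\ge2^{-k}4^jg_{k-j}\ge2^jg(2^{dj}2^{-dk}).$$
Consequently,
\begin{equation}\label{eq:scales}
\lim_{k\to\infty}\ell_k/g(T2^{-dk})=\infty\quad\text{for every }T>0.
\end{equation}

Next we place the clusters. For $j\ge1$ put $p_j=(1-2^{-j})e_1$ and $r_j=2^{-j-5}$. The balls $D_j=B_{5r_j}(p_j)$ have disjoint closures, which lie in $B_1(0)\setminus\{0\}$. Let $G$ be $B_1(0)$ with one cluster removed from each $D_j$. Whichever clusters are chosen, $G$ is a perforated ball, and Lemma \ref{lem:as} applies.

Let $u_j$ be the function \eqref{eq:u} for the $j$-th cluster. The connected open set $B_1(0)\setminus\bigcup_j\overline B_{r_j}(p_j)\subset G$ contains $0$ and all the spheres $\partial B_{2r_j}(p_j)$. Hence $u_j(0)\ge\pi_j$, where the numbers $\pi_j>0$ do not depend on the choice of the clusters.

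Given $x\in G$, take a connected open set $U\Subset G$ containing $0$ and $x$. For large $j$ it does not meet $D_j$, and $\Delta u_j=2\beta u_j$ in $U$. By Harnack's inequality there is $c(x)>0$ such that
\begin{equation}\label{eq:harnack}
u_j(x)\ge c(x)\pi_j\quad\text{for all large }j.
\end{equation}

It remains to choose the depths of the clusters. Let $c_j',T_j,k_j$ be the constants $c_2,T,k_0$ of Lemma \ref{lem:drift} for $r=r_j$. By \eqref{eq:scales} there is a strictly decreasing sequence $y_j\to0$ such that $y_j\le\min\{2^{-d},T_j2^{-dk_j}\}$ and
$$c_j'\pi_j\ell_k\ge j\,g(2^dT_j2^{-dk})\quad\text{whenever }T_j2^{-dk}\le y_j.$$
Build the $j$-th cluster from $\ell_0,\dots,\ell_{n_j}$, where $n_j$ is so large that $T_j2^{-dn_j}\le y_{j+1}$.

Let $y\in[y_{j+1},y_j]$, and let $k$ be the least integer with $T_j2^{-dk}\le y$. Then $k_j\le k\le n_j$ and $y<2^dT_j2^{-dk}$. For large $j$, Lemma \ref{lem:drift} and \eqref{eq:harnack} give
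\[\Gamma(x,y)\ge c_j'\ell_ku_j(x)\ge c(x)\,j\,g(y).\qedhere\]
\end{proof}

\begin{remark}
The function $g(y)=\sqrt y\,(\log(e/y))^{-\kappa}$, $\kappa>0$, passes the test exactly when $\kappa>1/2$, in every dimension $d\ge2$. Taking $\kappa=1$, we get one domain in which, for every $x$, the function $v(x,\cdot)$ satisfies no H\"older condition of order greater than $1/2$ at zero. In particular, Assumptions \ref{as:1} and \ref{as:2} imply neither \eqref{eq:linear} nor Assumption \ref{as:3}. There is no such example for $d=1$, since then $\psi'$ is bounded.
\end{remark}

\begin{remark}
The two tests in \eqref{eq:test} give different pointwise rates. Put
$$\phi_2(y)=\sqrt{y/\log(e/y)},\qquad\phi_d(y)=\sqrt y\quad(d\ge3).$$
In the setting of Theorem \ref{th:2}\,(i), $\Gamma(x,y)=o(\phi_d(y))$. For $d\ge3$ this is part of Theorem \ref{th:1}. For $d=2$, the part of the integral $I_2(\Gamma(x,\cdot))$ over $[y,\sqrt y]$ tends to zero and is at least $\Gamma(x,y)^2\log(1/y)/(2y)$.

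Neither rate can be improved. Given a positive function $\varepsilon(y)\to0$, choose $y_j\downarrow0$ with $\sum_j\varepsilon(y_j)<\infty$, and put
$$g=\sum_j\varepsilon(y_j)\phi_d(y_j)\ind_{[y_j,1]}.$$
By Minkowski's inequality, $I_d(g)^{1/2}\le\sum_j\varepsilon(y_j)$. So Theorem \ref{th:2}\,(ii) gives a domain in which $\Gamma(x,y)$ is not $O(\varepsilon(y)\phi_d(y))$.
\end{remark}

\section{Control of the diffusion coefficient}\label{sec:4}

The model \eqref{eq:sde} also allows the control to act on the noise. We show that Theorem \ref{th:1} has no counterpart in this case, even for the uniformly elliptic system
\begin{equation}\label{eq:vol}
dX_t^1=\bigl(1+\tfrac12\alpha_t\bigr)dW_t^1,\qquad dX_t^i=dW_t^i\quad(2\le i\le d),
\end{equation}
with $A=[-1,1]$ and $f=1$.

\begin{theorem}\label{th:3}
Consider the problem \eqref{eq:vol} with $d\ge3$ and $\beta>0$. For every nondecreasing $g:(0,1]\to(0,\infty)$ with $g(0+)=0$ there is a perforated ball $G$, satisfying Assumptions \ref{as:1} and \ref{as:2}, such that $\Gamma(x,y)/g(y)\to\infty$ as $y\to0$ for every $x\in G$.
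\end{theorem}

The function $\psi$ is the same as in Section \ref{sec:3}, so Lemma \ref{lem:shell} still applies. Now $q(x,1)=\frac58\psi_{x_1x_1}(x)$. We use clusters with $n=1$, whose centers form a cubic lattice. For these, \eqref{eq:sum} holds automatically.

\begin{lemma}\label{lem:vol}
There are $c_3,\varepsilon>0$ such that for $n=1$ and $\ell_1\le\varepsilon$,
$$\Gamma(x,\rho^2)\ge c_3u(x),\qquad x\in G\setminus\overline B_{2r}(p).$$
\end{lemma}

\begin{proof}
From $MN=\Phi^+(\rho)\le C\rho^{2-d}$ we get $(\rho/h)^{d-2}\le C\ell_1^2$. Thus $\rho/h\to0$ as $\ell_1\to0$, and we may assume that $8\rho<h$. Put $\delta=1/(2\sqrt d)$ and $U_i=B_{\delta\rho}(z_i+2\rho e_2)$. We claim that for small $\ell_1$,
\begin{equation}\label{eq:hess}
\psi_{x_1x_1}\ge\tfrac12c_13^{-d}\rho^{-2}\quad\text{on every }U_i.
\end{equation}

Suppose that this fails along a sequence of domains and indices with $\ell_1\to0$. The functions $\widetilde\psi(\xi)=\psi(z_i+\rho\xi)$, $1\le|\xi|\le h/(2\rho)$, vanish on the unit sphere and solve $\Delta\widetilde\psi=2\rho^2(\beta\widetilde\psi-1)$. By Lemma \ref{lem:shell},
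$$c_1(1-|\xi|^{2-d})\le\widetilde\psi(\xi)\le1/\beta.$$
By the Schauder estimates, a subsequence converges in $C^2$ on compact subsets of $\{|\xi|\ge1\}$. The limit is a bounded harmonic function vanishing on the unit sphere. So it equals $\kappa(1-|\xi|^{2-d})$, where $\kappa\ge c_1$. On $\overline B_\delta(2e_2)$ its second derivative in $\xi_1$ is
$$\kappa(d-2)|\xi|^{-d}\bigl(1-d\xi_1^2/|\xi|^2\bigr)\ge\tfrac34c_13^{-d}.$$
This contradiction proves \eqref{eq:hess}.

We estimate the probability of approaching a hole by means of a discrete potential, as in \cite[Section 5]{HN}. The function $N^{-1}\sum_i\Phi^-(z-z_i)$ is subharmonic away from the centers. It is at least $c_0$ on $S$ and nonpositive on $\partial D$. By \eqref{eq:pot2} and the definition of $\rho$, it is at most $M+C_1$ on the spheres $\partial B_{3\rho}(z_i)$. So a Wiener process started on $S$ reaches one of these spheres before leaving $D$ with probability at least $c_0/(M+C_1)$.

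Let $U_i'$ be the closed ball concentric with $U_i$ and of half its radius. By scaling, a Wiener process started on $\partial B_{3\rho}(z_i)$ hits $U_i'$ before leaving the shell $\rho<|z-z_i|<4\rho$ with probability bounded below by a positive constant depending only on $d$. The exit time from $D$ has bounded mean. Hence there are $c,T>0$ such that, from any point of $S$, the process reaches $\bigcup_iU_i'$ before time $T$ and before leaving $D\setminus K$ with probability at least $c$.

Now start from $x$, and use no fuel until some $U_i'$ is reached. If this happens before $\theta$, apply $\alpha=1$ until the process leaves $U_i$, but for a time at most $\rho^2$. Use no fuel afterwards. This strategy belongs to $\mathcal A(\rho^2)$. By scaling, once the action starts, its conditional expected duration is at least $c'\rho^2$, where $c'>0$ depends only on $d$. The assertion follows from \eqref{eq:hess}, Lemma \ref{lem:ito} and the strong Markov property at $\zeta$.
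\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
Take $D_j$ and $\pi_j$ as in the proof of Theorem \ref{th:2}\,(ii), and let $c_j'$ be the constant $c_3$ for $r=r_j$. Choose a strictly decreasing sequence $y_j\to0$ with $jg(y_j)\le c_j'\pi_j$. Remove from $D_j$ a cluster with $n=1$, where $\ell_1$ is so small that Lemma \ref{lem:vol} applies and $\rho^2\le y_{j+1}$.

By Lemma \ref{lem:as}, the resulting domain satisfies Assumptions \ref{as:1} and \ref{as:2}. For large $j$ and $y\in[y_{j+1},y_j]$, \eqref{eq:harnack} gives
\[\Gamma(x,y)\ge c_j'u_j(x)\ge c(x)\,j\,g(y).\qedhere\]
\end{proof}

\begin{remark}
In these examples the gain does tend to zero. By Doob's inequality, $\E\sup_t|X_t-x-W_t|^2\le y$ for $\alpha\in\mathcal A(y)$. So, outside an event of probability at most $y/\varepsilon^2$, the time $\theta$ does not exceed the exit time of $x+W$ from the $\varepsilon$-neighborhood of $G$. As $\varepsilon\to0$, the latter decreases to the exit time from $\overline G$. By the exterior ball condition, this is almost surely the exit time from $G$. Thus $v(x,\cdot)$ is continuous at zero, but no modulus of continuity serves for all perforated balls, even with a constant depending on the domain and the point.
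\end{remark}

\end{document}
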